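# Online multi-dose vaccination schemes: a square-root law for storable doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segschneider and Koster studied two-dose vaccination schedules under uncertain deliveries and proposed the online version for future work. We study that version for courses of at most $k$ doses. Appointment values are arbitrary and known in advance, and deliveries are adversarial. Doses are divisible and can be stored without limit, and a started course may be abandoned.

A policy that never abandons a course cannot guarantee a competitive ratio above $1/k$. We prove that the best ratio that can be guaranteed on all instances is $\Theta(1/\sqrt k)$, with or without limits on the vaccination speed. Without speed limits, we also give a policy that beats $1/k$ for every $k\ge2$. For two doses its ratio exceeds $0.548$, and no policy can guarantee more than $1/(1+\ln 2)<0.591$.

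*Keywords:* Online algorithms, Competitive analysis, Vaccination scheduling, Online matching, Uncertain supply

## 1. Introduction

A clinic that gives a first dose today needs further doses for the same patient later. If deliveries are unreliable, it can reserve these doses at once, which slows down the campaign. It can also count on future deliveries and risk incomplete courses. We ask how much of the value of a perfectly informed schedule can be guaranteed when nothing is known about future deliveries.

The choice between holding back and releasing second doses received much attention during the COVID-19 roll-out. Tuite et al. [14] and Mak et al. [7] compare specific rules. Shumsky et al. [11] derive set-aside policies from a stochastic supply model, and Calafiore et al. [3] plan with probabilistic constraints.

Segschneider and Koster [9] introduced a combinatorial model for two and more doses in which every appointment has its own value. In [10], they made the two-dose model robust against uncertain deliveries. There, all first doses are fixed before any delivery is seen, and second doses are scheduled once all deliveries are known. They close by suggesting an online version and a transfer of results from online matching. To our knowledge, no competitive ratios have been published for this version.

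The closest online results do not transfer directly. For unweighted fractional matching with general vertex arrivals, Wang and Wong [15] achieve a ratio of about $0.526$, which Tang [12] proved optimal. For fractional matching in hypergraphs of rank $k$, the optimal ratio is of order $1/\log k$; see Buchbinder and Naor [2] and Tröbst and Udwani [13]. In these problems, all resources of an edge are present when the edge is chosen. A vaccination course may start before its later doses exist. Online set packing, studied by Emek et al. [6], rewards only completed sets but has no storage. Neoh et al. [8] allocate an unknown supply among several sites, without multi-dose courses.

We obtain three results. All of them assume divisible doses, unlimited storage and known values.

1. The optimal worst-case ratio for $k$ doses lies between $1/(280\sqrt k)$ and $2/\sqrt k$ (Corollary 11). The policy allows arbitrary values, timing constraints and speed limits, and it may abandon courses. The upper bound uses no speed limits, but it needs widely varying gaps between doses.
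2. Policies that never abandon a course are limited to $1/k$ (Theorem 2). Without speed limits, a policy that may abandon courses does strictly better for every $k\ge2$. For two doses it achieves $0.548$ while putting less than $18\%$ of the doses at risk (Theorem 5).
3. Even with one fixed gap between consecutive doses, no policy guarantees more than $1/(1+\ln k)$ (Theorem 4).

The first result settles the order of growth, and its constant is too large to be useful for small $k$. For two doses, the other two results leave a gap of about $0.04$.

Several of our tools are known. We obtain dual solutions by sharing gains, as in [2,4,15]. Spreading a budget over a range of thresholds comes from one-way trading [5], and exponential load functions come from [1,2]. The main new ingredient is a covering lemma (Lemma 7). It replaces any family of appointments by a collection of partly supplied courses of constant total cost, and it avoids any logarithmic loss.

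Section 2 states the offline problem and Section 3 the online problem. Section 4 contains the upper bounds. The policy for small $k$ follows in Section 5, and the policy of optimal order in Section 6.

## 2. Deterministic problem description and formulation

Let $T=\{1,\dots,n\}$ be the set of time steps and let $k\ge2$. An *appointment* is a nonempty set $A\subseteq T$ with $|A|\le k$. It lists the steps at which one patient receives a dose. We write
$$N_A(t)=|A\cap\{1,\dots,t\}|.$$

An *instance* consists of a family $\mathcal A$ of appointments, values $c_A>0$ for $A\in\mathcal A$, and speed limits $v_t\in(0,\infty]$. The two-dose appointments of [10] are the sets $\{i,j\}$ with $\varepsilon_{\min}\le j-i\le\varepsilon_{\max}$. Appointments of value zero are omitted, as are those using a step with speed zero. Partial protection can be rewarded by adding incomplete courses to $\mathcal A$.

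At step $t$, an amount $b_t\ge0$ is delivered. With $B_t=b_1+\dots+b_t$, the offline optimum is
$$
\begin{aligned}
\mathrm{OPT}(b)=\max\ &\sum_{A\in\mathcal A}c_As_A\\
\text{s.t. }&\sum_{A\in\mathcal A}N_A(t)\,s_A\le B_t&&\forall t\in T,\qquad(1)\\
&\sum_{A\ni t}s_A\le v_t&&\forall t\in T,\qquad(2)\\
&s_A\ge0&&\forall A\in\mathcal A.
\end{aligned}
$$
Here $s_A$ is the number of patients with appointment $A$. Constraints (1) are the delivery constraints and (2) are the speed constraints. Doses may remain unused. Storage is unlimited, as in the computational study of [10].

### 2.1. The charging approach

All our guarantees use the same form of weak duality. Split the deliveries into finitely many *batches*, ordered consistently with time. Batch $\beta$ contains $b_\beta>0$ doses and arrives at step $t(\beta)$. A *supply sequence* for $A=\{a_1<\dots<a_\ell\}$ is a sequence of batches $\beta_1\le\dots\le\beta_\ell$ with $t(\beta_i)\le a_i$ for all $i$. Batches may repeat.

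**Lemma 1.** *Let $P_\beta\ge0$ for all batches and $Y_j\ge0$ for all $j\in T$, with $Y_j=0$ if $v_j=\infty$. Suppose that*
$$\sum_{i=1}^{|A|}P_{\beta_i}+\sum_{j\in A}Y_j\ge c_A\tag{3}$$
*for every $A\in\mathcal A$ and every supply sequence for $A$. Then, with $\infty\cdot0=0$,*
$$\mathrm{OPT}(b)\le\sum_\beta b_\beta P_\beta+\sum_jv_jY_j.$$

**Proof.** Run an optimal schedule and use the doses in batch order. By (1), no dose is used before it arrives, so the doses of each patient form a supply sequence. Sum (3) over all patients. The total coefficient of $P_\beta$ is at most $b_\beta$, and by (2) that of $Y_j$ is at most $v_j$. □

## 3. Online $k$-Dose Problem definition

A *policy* knows the instance in advance. At step $t$, it learns $b_t$ and then decides which new or returning patients receive a dose. It may use at most $B_t$ doses up to step $t$ and at most $v_t$ doses in step $t$. Patients, like doses, are divisible.

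A patient whose final set of dose times is $A\in\mathcal A$ yields $c_A$. Any other patient who received a dose is *stranded* and yields nothing. We denote the total value by $\mathrm{ALG}(b)$. The policy is *$\rho$-competitive* if $\mathrm{ALG}(b)\ge\rho\,\mathrm{OPT}(b)$ for all $b$.

Let $\rho_k$ be the supremum of all $\rho$ such that every instance has a $\rho$-competitive policy. Define $\rho_k^\infty$ in the same way for instances without speed limits. Clearly $\rho_k\le\rho_k^\infty$.

**Remark 1.** Our policies assign each patient an appointment and follow it until it is completed or abandoned, and our guarantees count only completed appointments. For fixed $A$, the number of its patients treated at step $t\in A$ is nonincreasing in $t$. Rounding these numbers down gives a policy for indivisible doses. Its guarantee is smaller by at most $\sum_Ac_A$, independently of the deliveries.

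**Remark 2.** With arbitrary storage capacities, no positive ratio can be guaranteed, even for $k=2$. Take the appointments $\{i,M+i\}$ of value $2^{-i}$ for $i=1,\dots,M$, and forbid storage from step $M$ to step $M+1$. Scenario $i$ delivers one dose at step $1$ and one at step $M+i$. If a policy gives $x_j$ first doses at step $j\le M$, its ratio in scenario $i$ is at most $\sum_{j\ge i}2^{i-j}x_j$. These $M$ numbers sum to at most $2$, so one of them is at most $2/M$.

### 3.1. Safe policies

We call a policy *safe* if it strands nobody, whatever the deliveries.

The basic example is the *hold-back policy*. Call $A$ *available* at step $t$ if $\min A\ge t$ and no step of $A$ is booked up to its speed limit. The policy books patients on an available appointment that maximizes $c_A/|A|$ and reserves all their doses. It continues until the current delivery is used up or some step becomes fully booked. In the second case it chooses again.

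**Theorem 2.** *The hold-back policy is $1/(2k)$-competitive, and it is $1/k$-competitive without speed limits. There is an instance without speed limits on which no safe policy has a ratio above $1/k$.*

**Proof.** Each choice of the policy defines a batch $\beta$. Let $\varphi_\beta$ be the chosen value per dose. Doses for which nothing is available form a batch with $\varphi_\beta=0$. The numbers $\varphi_\beta$ are nonincreasing, and $\mathrm{ALG}=\sum_\beta b_\beta\varphi_\beta$.

Put $P_\beta=k\varphi_\beta$. Put $Y_j=k\varphi_\beta$ if batch $\beta$ fills step $j$, and $Y_j=0$ if $j$ is never filled. If $\beta$ fills $j$, all $v_j$ doses given at step $j$ earn at least $\varphi_\beta$ each. Hence $\sum_jv_jY_j\le k\,\mathrm{ALG}$.

Consider $A$ and a supply sequence. If $A$ is available for $\beta_1$, then $P_{\beta_1}\ge c_A$. Otherwise, $A$ was available for the first batch that filled some $j\in A$, so $Y_j\ge c_A$. Lemma 1 gives both ratios, since $Y=0$ without speed limits.

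For the last claim, let $\{1,\dots,k\}$ be the only appointment and let $b_1=1$. Since nothing more may arrive, a safe policy starts at most $1/k$ patients. If $b_2=k-1$, the optimum completes one patient. □

## 4. Upper bounds on the competitive ratio

From now on, policies may strand patients. Both bounds in this section use finitely many delivery scenarios, and they remain valid if the policy knows the scenario set.

**Theorem 3.** *We have $\rho_k^\infty\le2/\sqrt k$, even if all appointments in $\mathcal A$ have value $1$.*

**Proof.** We may assume $k\ge5$. Let $m=\lceil\sqrt k\rceil$ and let $M$ be large. The horizon starts with $M$ single steps. These are followed by blocks $I_1,\dots,I_M$ of $m-1$ steps each. Last come blocks of $k-m$ steps each, in the reverse order $J_M,\dots,J_1$. The appointments are
$$A_i=\{i\}\cup I_i\cup J_i,\qquad i=1,\dots,M.$$
Scenario $i$ delivers one dose at step $1$, then $m-1$ doses at the start of $I_i$, and $k-m$ doses at the start of $J_i$. Its optimum is at least $1$.

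All scenarios agree during the first $M$ steps. Hence there is a step $i\le M$ at which the policy gives at most $1/M$ doses. In scenario $i$, at most $1/M$ patients complete $A_i$.

Let $z_-$ and $z_+$ be the numbers of patients who complete some $A_j$ with $j<i$ and with $j>i$, respectively. The former receive $m$ doses before $I_i$ starts, so $mz_-\le1$. The latter receive all $k$ doses before $J_i$ starts, so $mz_-+kz_+\le m$. Therefore
$$z_-+z_+\le\Big(1-\frac mk\Big)z_-+\frac mk\le\frac1m+\frac{m-1}k\le\frac2{\sqrt k}.$$
Letting $M\to\infty$ proves the claim. □

The next bound is stronger for small $k$ and uses a single fixed gap.

**Theorem 4.** *We have $\rho_k^\infty\le1/(1+\ln k)$, even if $\varepsilon_{\min}=\varepsilon_{\max}$ and the values decrease with the starting time.*

**Proof.** Let $M\ge2$, $n=kM$ and $\gamma=2^{1/(M-1)}$. For $i=1,\dots,M$, let
$$A_i=\{i,i+M,\dots,i+(k-1)M\},\qquad c_i=\gamma^{1-i}.$$
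For $M\le t\le n$, put $\eta_t=\max_ic_i/N_{A_i}(t)$. This sequence is nonincreasing from $\eta_M=1$ to $\eta_n=1/k$.

We claim that $\eta_t\ge\eta_{t-1}/\gamma$ for $t>M$. At step $t$, exactly one appointment $A_i$ passes from some number $r\ge1$ of doses to $r+1$. If $i<M$, then $A_{i+1}$ still has $r$ doses and has value $c_i/\gamma$. If $i=M$, then $c_M/r=1/(2r)\le1/(r+1)=\eta_t$. This proves the claim.

Scenario $t\in\{M,\dots,n\}$ delivers one dose at step $1$ and, if $t<n$, another $k$ doses at step $t+1$. Its optimum is at least $\eta_t$.

Run a $\rho$-competitive policy on scenario $n$. A patient is *on track* for $A_i$ at step $t\ge M$ if the doses received so far are exactly those of $A_i$ up to $t$. Let $V_t$ be the total value of the patients on track at step $t$, and put $V_{n+1}=0$. Scenarios $t$ and $n$ agree up to step $t$, so $V_t\ge\rho\eta_t$.

A patient who is on track for $A_i$ for the last time at step $t$ has used at least $N_{A_i}(t)\ge c_i/\eta_t$ doses. Since only one dose is delivered,
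$$
1\ge\sum_{t=M}^n\frac{V_t-V_{t+1}}{\eta_t}
=\frac{V_M}{\eta_M}+\sum_{t=M+1}^nV_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)
\ge\rho\Big(1+\sum_{t=M+1}^n\Big(1-\frac{\eta_t}{\eta_{t-1}}\Big)\Big).
$$
For $1\le x\le\gamma$, we have $1-1/x\ge(\ln x)/\gamma$. Thus $1\ge\rho(1+(\ln k)/\gamma)$, and $\gamma\to1$ as $M\to\infty$. □

## 5. Improving on the hold-back policy

In this section there are no speed limits. The policy spends a small part of each delivery on first doses for which nothing else is reserved. These patients then bid for their remaining doses.

Let $\kappa=k-\frac12$ and define
$$g(z)=z-\frac{(k-1)(1-z)}{\kappa},\qquad\Gamma_k=\kappa+\int_{\kappa/k}^1\frac{dz}{g(z)}.$$
The interval of integration has length $1/(2k)$, and $g>1-1/k$ on it. The integral is therefore less than $1/2$, so $\Gamma_k<k$. For two doses,
$$\Gamma_2=\frac32+\frac35\ln\frac{12}7<1.824.$$

Let $\varphi_t$ be the maximum of $c_A/|A|$ over all $A\in\mathcal A$ with $\min A\ge t$, or $0$ if there is no such $A$. Put $F_t=k\varphi_t$. Then $c_A\le F_t$ for all these appointments.

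At each step $t$ with $b_t>0$, the *auction policy* sets $x_t=b_t/\Gamma_k$ and does the following before any dose is given.

1. For each *level* $z\in[\kappa/k,1]$, consider the appointments with $\min A\ge t$, $|A|\ge2$ and $c_A\ge zF_t$. If there are any, choose one whose second dose is latest, breaking ties in a fixed order. Enrol $x_t\,dz/g(z)$ patients on it and reserve their first doses. Their *bid* is $(1-z)F_t/\kappa$. They *wait* until they are secured or the step of their second dose has passed.
2. Let $p_t$ be the smallest $p\ge\varphi_t$ such that at most $\kappa x_t/(k-1)$ waiting patients bid more than $p$. *Secure* each waiting patient who bids more than $p_t$ by reserving $k-1$ further doses.
3. Of the $\kappa x_t$ doses offered in Step 2, reserve the unused ones for complete courses with value $\varphi_t$ per dose, if $\varphi_t>0$.

Patients who are not secured in time receive only their first dose. The three steps reserve at most $\Gamma_kx_t=b_t$ doses. The distribution of the bids has no atoms, so the demand in Step 2 is continuous in $p$. In particular, doses are left for Step 3 only if $p_t=\varphi_t$.

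**Theorem 5.** *Without speed limits, the auction policy is $1/\Gamma_k$-competitive. In particular, $\rho_k^\infty>1/k$ for all $k\ge2$.*

**Proof.** Treat each positive delivery as one batch. Let $Z_t$ be the Lebesgue measure of the set of levels that have patients enrolled at step $t$ who are eventually secured. Put
$$P_t=\kappa p_t+F_tZ_t.$$

Suppose a patient is enrolled at step $t$ on level $z$ and secured at step $t'$. This patient has value at least
$$zF_t=g(z)F_t+(k-1)\frac{(1-z)F_t}\kappa\ge g(z)F_t+(k-1)p_{t'}.$$
Credit the first term to $t$ and the second to $t'$. The first terms give step $t$ a total of $x_tF_tZ_t$. Moreover, each of the $\kappa x_t$ doses offered at step $t$ earns $p_t$, in Step 2 or in Step 3. Hence $\mathrm{ALG}\ge\sum_tx_tP_t$.

It remains to verify (3) with $Y=0$. Take $A$ and a supply sequence whose first batch arrives at step $t$. If $c_A\le\kappa\varphi_t$, then $P_t\ge c_A$. This includes the case $|A|=1$. Otherwise, let $t'\ge t$ be the arrival of the second batch, and consider a level $z$ with
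$$\frac\kappa k\le z<\frac{c_A-\kappa p_{t'}}{F_t}.$$
Then $A$ was a candidate for level $z$ at step $t$. The second dose of the chosen appointment is thus no earlier than that of $A$, and so no earlier than $t'$. The bid of this level is
$$\frac{(1-z)F_t}\kappa>\frac{F_t-c_A}\kappa+p_{t'}\ge p_{t'}.$$
Its patients are therefore secured by step $t'$. It follows that $F_tZ_t\ge c_A-\kappa p_{t'}-\kappa\varphi_t$, and so $P_t+P_{t'}\ge c_A$.

Lemma 1 now gives $\mathrm{OPT}\le\sum_tb_tP_t\le\Gamma_k\,\mathrm{ALG}$. □

Only doses reserved in Step 1 can go to stranded patients. For $k=2$, their share of the deliveries is at most $1-\kappa/\Gamma_2<0.18$. Together with Theorem 4, we obtain the following bounds.

**Corollary 6.** *For two doses without speed limits, $0.548<\rho_2^\infty\le1/(1+\ln2)<0.591$.*

## 6. A policy of optimal order

We now match Theorem 3 up to a constant factor, for arbitrary values and speed limits. Throughout this section let
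$$q=k^{1/8}>1,\qquad\text{so that}\qquad q^4=\sqrt k.$$
We assume that all values are integer powers of two. Rounding them down costs a factor of at most $2$, which we account for at the end.

The starting idea is to split a course after about $\sqrt k$ doses. The first dose of an offline patient pays for the first part of $1/\sqrt k$ online patients. The first $\sqrt k$ doses of that offline patient pay for the remainder. However, about $\log k$ different values can be relevant, and treating each of them in this way is too expensive. We therefore use this split only a constant number of times. For the other values we reserve a shorter initial part and extend it from later deliveries.

### 6.1. Defining the plans

A *plan* names an appointment $G$ and a *rate* $\mu>0$ at which patients are enrolled on it. There are three kinds.

- In a *full plan* $(G,\mu)$, all doses are reserved at enrolment. Its *cost* is $\mu|G|$.
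- In a *direct plan* $(G,\mu,d)$, the doses before step $d$ are reserved at enrolment. Its cost is $\mu N_G(d-1)$.
- A *relay plan* $(G,\mu,d,e,h)$ starts like a direct plan and has the same cost. Here $d\le e$, $h\in\{q^4,q^6\}$ and $N_G(e-1)\le h$. Thus $h$ further doses supply a patient at all steps before $e$.

A plan *covers* an appointment $A$ if $\mu c_G\ge c_A/q^4$ and, in addition,
$$
\begin{aligned}
&N_A(d)\,c_G\ge q^4c_A&&\text{for a direct plan},&&(4)\\
&c_G=c_A,\quad N_A(d)\ge h/q^3,\quad N_A(e)\ge q^4&&\text{for a relay plan}.&&(5)
\end{aligned}
$$
There is no additional condition for a full plan.

### 6.2. Covering a family of appointments

**Lemma 7.** *For every $\mathcal U\subseteq\mathcal A$, there is a set $\Pi(\mathcal U)$ of plans on appointments from $\mathcal U$ that covers every member of $\mathcal U$, has total cost at most $14$, and has total rate at most $14/q^2$.*

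**Proof.** Whenever a class below is empty, we omit its plan. For real $0<x\le|A|$, let $\tau_A(x)$ be the first step $t$ with $N_A(t)\ge x$. Then $N_A(\tau_A(x)-1)<x$.

Let $f$ be the largest value in $\mathcal U$. A full plan of rate $q^{-8}$ on an appointment of value $f$ covers every $A$ with $c_A\le f/q^4$. Among the appointments with at most $q^4$ doses, take a most valuable one. A full plan of rate $q^{-4}$ on it covers all of them. Each of these two plans costs at most $1$.

The remaining appointments have more than $q^4$ doses. Divide them into two groups, with values in $(f/q^4,f/q^2]$ and in $(f/q^2,f]$. Fix one group $\mathcal G$. Its values differ by a factor of less than $q^2$, so there are at most $1+2\log_2q\le2q$ distinct values. Let
$$S=\max_{A\in\mathcal G}\tau_A(q^2),$$
and let $H$ attain the maximum. Then $N_H(S-1)<q^2$, while $N_A(S)\ge q^2$ for all $A\in\mathcal G$. We divide $\mathcal G$ into four classes according to $N_A(S)$.

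*Class 1: $N_A(S)\ge q^6$.* Use the direct plan $(H,q^{-2},S)$, which costs at most $1$. Since $c_H\ge c_A/q^2$, it covers the class.

*Class 2: $q^4\le N_A(S)<q^6$.* For each value, choose a member $G$ of the class with this value that maximizes $\tau_G(q^3)$. Use the relay plan
$$(G,\ q^{-4},\ \tau_G(q^3),\ S,\ q^6).$$
It is well defined because $\tau_G(q^3)\le S$ and $N_G(S-1)<q^6$. Every $A$ in the class with $c_A=c_G$ satisfies $N_A(\tau_G(q^3))\ge q^3$ and $N_A(S)\ge q^4$, so it is covered. Each plan costs at most $1/q$, which gives a total of at most $2$.

All other members of $\mathcal G$ have $N_A(S)<q^4$. Let $G^*$ be a most valuable one among them, and let $w^*$ be its value.

*Class 3: $q^4c_A/w^*\le N_A(S)<q^4$.* The direct plan $(G^*,q^{-4},S)$ costs at most $1$ and covers the class.

*Class 4: all members not yet classified.* They satisfy $c_A\le w^*$ and $N_A(S)<q^4c_A/w^*$. For each value, choose a member $G$ of the class with this value that maximizes $\tau_G(q^4)$. Use the relay plan
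$$(G,\ q^{-4},\ S,\ \tau_G(q^4),\ q^4).$$
It is well defined because $S<\tau_G(q^4)$ and $N_G(\tau_G(q^4)-1)<q^4$. Every $A$ in the class with $c_A=c_G$ satisfies $N_A(S)\ge q^2\ge q$ and $N_A(\tau_G(q^4))\ge q^4$, so it is covered. The plan costs at most $c_G/w^*$. The values $c_G$ are distinct powers of two not exceeding $w^*$, so these costs sum to at most $2$.

Each group thus has cost at most $6$ and rate at most $q^{-2}+(4q+1)q^{-4}\le6q^{-2}$. Adding both groups and the two full plans proves the lemma. □

### 6.3. The algorithm

The *load* $L_j$ of step $j$ is the number of patients enrolled so far on appointments containing $j$. It includes patients who have been dropped. Put
$$y_j=\frac{(k+1)^{L_j/v_j}-1}k,\qquad y(A)=\sum_{j\in A}y_j,$$
where $y_j=0$ if $v_j=\infty$. An appointment $A$ is *open* while $y(A)<1$.

Every enrolled patient is *secured*, *waiting* or *dropped*. Patients of a full plan are secured at enrolment. All others start out waiting, with *deadline* $d$. The value of a patient is the value of the assigned appointment.

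---

**Algorithm 1.** At step $t$, put $x_t=b_t/28$. Steps 1–3 are skipped if $b_t=0$.

1. **Enrol.** Repeat the following until the numbers $x_\beta$ chosen at this step sum to $x_t$.
   - Start a new batch $\beta$. Let $\mathcal U_\beta$ be the set of open appointments with $\min A\ge t$.
   - For every plan in $\Pi(\mathcal U_\beta)$, enrol $\mu x_\beta$ patients and reserve their initial doses. Choose $x_\beta$ as large as possible without exceeding the rest of $x_t$ and without violating $y(A)\le1$ for any $A\in\mathcal U_\beta$.
2. **Secure.** Secure as many waiting patients as possible, up to $2x_t/k$, taking the most valuable first. Reserve $k$ doses for each. Let $\theta_t$ be the largest value of a patient who is still waiting, or $0$ if there is none.
3. **Extend.** If $\theta_t>0$, consider each pair $(h,w)$ with $h\in\{q^4,q^6\}$ and $w$ a power of two in $[\theta_t/q^4,\theta_t]$. Take the waiting relay patients with parameter $h$ and value $w$ who have not yet been extended. Extend as many as possible, up to $2x_t/(qh)$, taking the largest $e$ first. To extend a patient, reserve $h$ doses and change the deadline to $e$.
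4. **Vaccinate.** Drop the waiting patients whose deadline is $t$. Give a dose to every secured or waiting patient whose appointment contains $t$.

---

For Lemma 1, batch $\beta$ consists of $b_\beta=28x_\beta$ doses. We have $x_\beta>0$ because all members of $\mathcal U_\beta$ are open. Each batch finishes a delivery or closes an appointment, so there are at most $n+|\mathcal A|$ batches.

**Lemma 8.** *Algorithm 1 satisfies the delivery and speed constraints, and every secured patient completes the assigned appointment.*

**Proof.** By Lemma 7, Step 1 reserves at most $14x_t$ doses. Step 2 reserves at most $2x_t$. Step 3 considers at most $2(1+4\log_2q)\le6q$ pairs and reserves at most $2x_t/q$ doses for each. The total is at most $28x_t=b_t$.

A waiting patient has doses reserved for all steps before the deadline, and a secured patient has all doses reserved. Hence every dose in Step 4 is available, and secured patients miss none.

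The load $L_j$ grows only if $j\in G$ for some $G\in\mathcal U_\beta$. In that case $y_j\le y(G)\le1$ at the end of the batch, which means $L_j\le v_j$. □

### 6.4. The competitive ratio

Let $W$ be the total value of all patients who are eventually secured. We define two kinds of credit.

- For a batch $\beta$, let $x_\beta R_\beta$ be the value of the patients enrolled in $\beta$ who are eventually secured.
- For a step $t$ with $b_t>0$, let $x_tQ_t$ be the value of the patients secured in Step 2 at time $t$, plus the value of those extended at time $t$ who are eventually secured.

A patient is secured at most once and extended at most once. Therefore
$$\sum_\beta x_\beta R_\beta=W,\qquad\sum_tx_tQ_t\le2W.\tag{6}$$
If $\theta_t>0$, then Step 2 uses its whole quota on patients of value at least $\theta_t$. In all cases,
$$Q_t\ge2\theta_t/q^8.\tag{7}$$

The next lemma applies to earlier batches as well as to the first batch of a supply sequence. This will pay for the speed constraints.

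**Lemma 9.** *Let $\beta_1,\dots,\beta_\ell$ be a supply sequence for $A\in\mathcal A$, and write $t_i=t(\beta_i)$. Suppose that*
$$\sum_{i=1}^\ell Q_{t_i}<c_A/q^4.\tag{8}$$
*Then $R_\beta\ge c_A/q^4$ for every batch $\beta\le\beta_1$ with $A\in\mathcal U_\beta$.*

**Proof.** Choose a plan in $\Pi(\mathcal U_\beta)$ that covers $A$. Let $E$ be the set of patients enrolled under this plan in batch $\beta$. Since $\mu c_G\ge c_A/q^4$, it suffices to show that all of $E$ is eventually secured. For a full plan this is immediate. For the other kinds, note that $E$ is enrolled before Step 2 at time $t_1$.

*Direct plan.* Every index $i\le N_A(d)$ has $t_i\le d$. If $\theta_{t_i}\ge c_G$ held for all these indices, then (4) and (7) would give
$$\sum_iQ_{t_i}\ge2N_A(d)\,c_G/q^8\ge2c_A/q^4,$$
contrary to (8). So at some time $t_i\le d$, no patient of value $c_G$ is waiting after Step 2. No member of $E$ has been dropped by then, so all of $E$ is secured.

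*Relay plan.* Put $w=c_A=c_G$, $r=\lceil h/(2q^3)\rceil$ and $m=\lceil q^4\rceil$. By (5), we have $t_r\le d$ and $t_m\le e$. Since $r-1<q^3/2$, there are at least $q^4/2$ indices from $r$ to $m$. By (7) and (8), they cannot all satisfy $\theta_{t_i}\ge w$. Hence there is a delivery time $t^*$ with
$$t_r\le t^*\le e\qquad\text{and}\qquad\theta_{t^*}<w.$$
This has the following consequence.

> $(*)$ Every patient of value $w$ who is enrolled by time $t^*$ and not dropped before time $t^*$ is secured.

Suppose that a positive amount $E'\subseteq E$ is never secured. An extension would give these patients the deadline $e\ge t^*$. By $(*)$, they are therefore never extended, and they wait until they are dropped at time $d<t^*$.

Fix $i\le r$. The patients of $E'$ are waiting after Step 2 at time $t_i\le d$, so $\theta_{t_i}\ge w$. By (7) and (8), we also have $\theta_{t_i}\le q^4w$. Thus Step 3 considers the pair $(h,w)$ at time $t_i$.

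Since $E'$ is not extended, the whole quota $2x_{t_i}/(qh)$ goes to patients of value $w$ whose new deadlines are at least $e$. By $(*)$, all of them are eventually secured. Hence $Q_{t_i}\ge2w/(qh)$. Summing over $i\le r$ gives
$$\sum_iQ_{t_i}\ge\frac h{2q^3}\cdot\frac{2w}{qh}=\frac w{q^4},$$
which contradicts (8). □

**Theorem 10.** *For every instance, Algorithm 1 applied to the values rounded down to powers of two is $1/(280\sqrt k)$-competitive.*

**Proof.** We first work with the rounded values. Let $\Delta_\beta y_j$ be the increase of $y_j$ during batch $\beta$, and put
$$P_\beta=R_\beta+Q_{t(\beta)},\qquad Y_j=\sum_\beta R_\beta\,\Delta_\beta y_j.$$

We show that $q^4P$ and $q^4Y$ satisfy (3). Take $A\in\mathcal A$ and a supply sequence. If (8) fails, there is nothing to prove. If (8) holds and $A\in\mathcal U_{\beta_1}$, then $P_{\beta_1}\ge c_A/q^4$ by Lemma 9.

In the remaining case, (8) holds and $A\notin\mathcal U_{\beta_1}$. Since $\min A\ge t(\beta_1)$, the appointment $A$ was closed by some batch $\beta^*<\beta_1$. It belongs to $\mathcal U_\beta$ for every $\beta\le\beta^*$, and these batches raise $y(A)$ from $0$ to $1$. Lemma 9 gives
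$$\sum_{j\in A}Y_j\ge\sum_{\beta\le\beta^*}R_\beta\sum_{j\in A}\Delta_\beta y_j\ge\frac{c_A}{q^4}.$$
This proves (3).

Next we bound $\sum_jv_jY_j$. Let $\lambda=\ln(k+1)$. For $\xi\ge0$ we have $\exp(\xi)\ge1+\xi^2$, and hence $\exp(2\xi)\ge1+\xi^4$. Taking $\xi=q^2$ gives $\lambda\le2q^2$.

Let the size $x$ of a batch grow continuously from $0$ to $x_\beta$. For finite $v_j$,
$$v_j\frac{dy_j}{dx}=\lambda\Big(y_j+\frac1k\Big)\frac{dL_j}{dx}.$$
A plan of rate $\mu$ on $G$ contributes $\mu$ to $dL_j/dx$ for each $j\in G$. Throughout the batch, $y(G)\le1$ and $|G|\le k$. By the rate bound in Lemma 7,
$$\sum_{j:\,v_j<\infty}v_j\frac{dy_j}{dx}\le2\lambda\cdot\frac{14}{q^2}\le56.$$
Together with (6), this yields $\sum_jv_jY_j\le56\sum_\beta x_\beta R_\beta=56W$.

By (6), we also have $\sum_\beta b_\beta P_\beta\le28\cdot3W=84W$. Lemma 1 therefore bounds the optimum for the rounded values by $140\sqrt k\,W$. The original optimum is at most twice as large, and $\mathrm{ALG}\ge W$ by Lemma 8. □

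Theorems 3 and 10 determine the order of the optimal ratio.

**Corollary 11.** *For every $k\ge2$,*
$$\frac1{280\sqrt k}\le\rho_k\le\rho_k^\infty\le\frac2{\sqrt k}.$$

## 7. Conclusion

We studied the online version of the vaccination model of Segschneider and Koster with divisible doses, unlimited storage and known values. If every started course must be completed, the optimal worst-case ratio is of order $1/k$. If courses may be abandoned, it is of order $1/\sqrt k$. Both statements hold with and without speed limits. Without speed limits, accepting some risk already pays off for two doses, where the guarantee rises from $1/2$ to more than $0.548$.

Three questions remain open. The first is the exact value of $\rho_2^\infty$ within the bounds of Corollary 6. The second is whether two doses admit a ratio above $1/2$ under arbitrary speed limits. The third concerns fixed gaps between doses. The instance in Theorem 3 needs wide time windows, and for fixed gaps we only have the logarithmic upper bound of Theorem 4.
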